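# Instability of the Mapped Chebyshev Method for Advection with Increasing Speed

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mapping of Kosloff and Tal-Ezer lowers the norm of the Chebyshev differentiation matrix from order $n^2$ to order $n$ when its parameter is fixed by the usual balancing equation with a tolerance $u$. We prove that the resulting semi-discretization of $f_t+c(x)f_x=0$, with the inflow value imposed exactly, is unstable for every $C^1$ speed with $c>0$ and $c'>0$. For all but finitely many $u$ and for large $n$, there is an eigenvalue whose real part is at least a multiple of $\sqrt{n/\log n}$, and the method diverges for some $C^\infty$ data. There is also a $\delta>0$ such that every choice of the parameter which makes the norm $o(n^{1+\delta})$ gives a real part of at least a multiple of $\log n$. A change of interpolant on the same grid restores stability and keeps the spectral radius of order $n$ for fixed $u$.

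## 1 Introduction

Differentiation at the Chebyshev points $\xi_j=\cos\theta_j$, $\theta_j=j\pi/n$, is effected by a matrix $D$ of norm about $n^2$. That norm multiplies rounding errors and restricts explicit time steps. To relieve both difficulties, Kosloff and Tal-Ezer [9] moved the grid to $x_j=g(\xi_j)$, where
$$g(\xi)=\frac{\arcsin\alpha\xi}{\arcsin\alpha},\qquad 0<\alpha<1,$$
and replaced $D$ by $D_\alpha=\operatorname{diag}(1/g'(\xi_j))D$. The parameter is usually determined from
$$\left(\frac{1-\sqrt{1-\alpha^2}}{\alpha}\right)^n=n^\beta u, \tag{1.1}$$
with $\beta=0$ and $u$ close to the unit roundoff [3, 9]. Viswanath [14] argued that (1.1) balances discretization and rounding errors for derivatives of all orders, and introduced the exponent $\beta$. We describe the mapping by
$$L=n\sqrt{1-\alpha^2}/\alpha .$$
If $\alpha=\operatorname{sech}\sigma_0$, the left side of (1.1) is $e^{-n\sigma_0}$ and $L=n\sinh\sigma_0$. Thus $L\to\log(1/u)$ if $\beta=0$, and $L\sim|\beta|\log n$ if $\beta<0$.

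The balance accounts for a single application of $D_\alpha$. The mapping was designed for time stepping, where errors are fed back into $D_\alpha$. The model problem is
$$f_t+c(x)f_x=0,\qquad f(-1,t)=0,\qquad c>0,$$
and its standard semi-discretization is
$$\dot v=Mv,\qquad M_{jk}=-c(x_j)(D_\alpha)_{jk},\qquad 0\le j,k\le n-1. \tag{1.2}$$
In this article we prove that (1.2) is unstable whenever $c\in C^1[-1,1]$, $c'>0$, and $L\le n^\delta$, where $\delta>0$ is an absolute constant. If $L$ stays away from $0$ and from a finite set $\mathcal E$, then for large $n$ the matrix $M$ has an eigenvalue with
$$\operatorname{Re}\lambda\ge a\sqrt{n/\log n}, \tag{1.3}$$
where $a>0$ is independent of $n$ (Theorem 14). An error of size $u$ in this mode reaches size one in a time that tends to zero. If no value of $L\le n^\delta$ is excluded, there is still an eigenvalue with $\operatorname{Re}\lambda\ge a\log n$ (Theorem 15). The mapping is responsible: for $c=2+x$, all eigenvalues of the unmapped method lie in the left half-plane (Lemma 1).

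Gottlieb [5] and Gottlieb and Tadmor [6] proved stability with variable speed for collocation at suitable Gauss-type points. Solomonoff and Turkel [12] treated the unmapped method at the points $\xi_j$ with constant speed. Accuracy and time step limits of the mapped method were studied by Mead and Renaut [10]. We know of no earlier proof of either stability or instability of (1.2) under (1.1). The nearest analogue of (1.3) is the instability of Fourier collocation analyzed by Goodman, Hou and Tadmor [4]. That instability is only algebraic in $n$, and it occurs for a speed that changes sign.

Our instability results are asymptotic. We do not compute $\delta$ or the value of $n$ at which growth begins, and we do not know whether $\mathcal E$ is empty. Constant speed is not covered, nor is the damping supplied by a filter or a dissipative time integrator.

Section 2 writes $M$ in Cauchy form and proves a Hardy inequality with a logarithmic gain. Section 3 shows that the edges do not resonate at the frequency of the growing mode. Section 4 proves (1.3). Section 5 draws the consequences for the mapping parameter and gives a stable modification.

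## 2 The differentiation matrix

In this section we separate $M$ into a part that oscillates and a part that amplifies. The notation $X\lesssim Y$ means $X\le CY$ with $C$ independent of $n$ and $\alpha$. We write $X\asymp Y$ if $Y\lesssim X$ as well.

### 2.1 Cauchy form

Put $s=1-\xi$, $c_j=c(x_j)$, and $q=(\sin^2\theta+L^2/n^2)^{1/2}$, so that $1/g'=q\arcsin\alpha$. Integration of $g'(\cos\theta)\sin\theta$ gives
$$1-x_j\le\theta_j\ \text{ for all } j,\qquad 1-x_j\gtrsim\theta_j\ \text{ for } j\ge L. \tag{2.1}$$
The polynomial of degree at most $n$ with grid values $v_0,\dots,v_{n-1},0$ is
$$p=\frac{\sin\theta\,\sin n\theta}{n}\sum_{j=0}^{n-1}\frac{z_j}{s-s_j},\qquad z_0=v_0/2,\quad z_j=(-1)^jv_j\ \ (j\ge1). \tag{2.2}$$
By the usual formulas for $D$ [13, Chapter 6], $d/ds$ is represented in the coordinates $z$ by $\mathcal C+\Delta$. Here $\mathcal C$ has zero diagonal, $\Delta$ is diagonal, and
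$$\mathcal C_{jk}=\frac1{s_j-s_k},\qquad \Delta_0=-\frac{2n^2+1}6,\qquad \Delta_j=\frac{\cos\theta_j}{2\sin^2\theta_j}\ \ (j\ge1).$$
Thus $M$ is similar to $(\arcsin\alpha)\operatorname{diag}(c_jq_j)(\mathcal C+\Delta)$. The matrix $\mathcal C$ is skew-symmetric, and $\Delta_j>0$ at the interior points of the outflow half $\theta<\pi/2$. For a real weight $\psi$ with divided differences $\psi[\cdot,\cdot]$,
$$2\operatorname{Re}\sum_j\psi(s_j)\bar z_j(\mathcal Cz)_j=\sum_{j,k}\psi[s_j,s_k]\bar z_jz_k-\sum_j\psi'(s_j)|z_j|^2. \tag{2.3}$$

The first lemma is included for comparison. The idea of correcting the energy with leading coefficients is taken from the constant speed analysis in [12].

**Lemma 1.** *If $g(\xi)=\xi$ and $c=2+x$, every eigenvalue of $M$ has negative real part.*

*Proof.* Let $m_0=\sum z_j$ and $m_1=\sum(2-s_j)z_j$. The polynomial $\dot p-(3-s)p_s$ is a multiple of $\prod_{j<n}(s-s_j)$. Comparison of the two leading coefficients gives $\dot m_1=-(2n+1)m_0-(n-1)m_1$. From (2.3) with $\psi=s(3-s)$,
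$$\frac d{dt}\Big(\sum s_j|z_j|^2+\frac{|m_1|^2}{2n+1}\Big)=-|m_0|^2-\frac{2n-2}{2n+1}|m_1|^2-3|z_0|^2-\sum_{j\ge1}\frac{s_j^2-3s_j+3}{2-s_j}|z_j|^2 .$$
The form being differentiated is positive definite and the right side is negative definite. ∎

The trace gives the first sign that the mapped method behaves differently.

**Lemma 2.** *For positive $c\in C^1[-1,1]$, the matrix $M$ has an eigenvalue with*
$$\operatorname{Re}\lambda\ge\frac{\arcsin\alpha}{2\pi}\big(c(1)-c(-1)\big)\log n-C(1+L),$$
*where $C$ depends only on $c$.*

*Proof.* Pairing $j$ with $n-j$,
$$\frac{\operatorname{tr}M}{\arcsin\alpha}=\sum_{0<\theta_j<\pi/2}\big(c(x_j)-c(-x_j)\big)q_j\Delta_j+O(nL).$$
Substitute $q_j=\sin\theta_j+O(L/n)$ and $c(\pm x_j)=c(\pm1)+O(\theta_j)$. Then use $\sum\frac12\cot\theta_j=\frac n{2\pi}\log n+O(n)$ and divide by $n$. ∎

### 2.2 Bounds for the oscillatory part

On the interior indices $1\le j\le n-1$, define the Hermitian matrix
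$$H=\operatorname{diag}(n/\sin\theta_j)+i\mathcal C .$$
Let $T_j=\tan(\theta_j/2)=e^{\ell_j}$ and $T=\operatorname{diag}(T_j)$. For $b\in\mathbb C^{n-1}$, put
$$\hat b_\nu=\frac1{\sqrt{2n}}\sum_jb_je^{i\nu\theta_j},\qquad \mathcal T(b)=\sum_\nu\nu|\hat b_\nu|^2,\qquad \nu=\tfrac12,\tfrac32,\dots,2n-\tfrac12 .$$
The matrix of the form $\mathcal T$ has diagonal entries $n$ and off-diagonal entries $i/(2\sin\frac{\theta_j-\theta_k}2)$. Moreover,
$$\frac{\sqrt{\sin\theta_j\sin\theta_k}}{\sin\frac{\theta_j+\theta_k}2}=\operatorname{sech}\frac{\ell_j-\ell_k}2=\int_{\mathbb R}e^{-i\sigma(\ell_j-\ell_k)}\operatorname{sech}(\pi\sigma)\,d\sigma .$$
Therefore
$$z^*Hz=\int_{\mathbb R}\mathcal T(T^{i\sigma}b)\operatorname{sech}(\pi\sigma)\,d\sigma,\qquad b_j=z_j/\sqrt{\sin\theta_j}. \tag{2.4}$$

**Lemma 3.** $\displaystyle z^*Hz\gtrsim\sum_j\frac{\log(1+n\sin\theta_j)}{\sin^2\theta_j}|z_j|^2 .$

*Proof.* Let $\omega(\theta)=\log(1+n\sin\theta)/\sin\theta$. By (2.4), it suffices to prove $\sum\omega(\theta_j)|b_j|^2\lesssim\mathcal T$, where $\mathcal T=\mathcal T(b)$.

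The polynomial $P(w)=(2n)^{-1/2}\sum_\nu\overline{\hat b_\nu}\,w^{\nu-1/2}$ has modulus $|b_j|$ at $e^{i\theta_j}$ for $0<j<n$. It vanishes at $e^{i\theta_j}$ for $-n\le j\le0$. On the unit circle, Parseval's identity gives
$$\int_{-\pi}^\pi|P_\theta|^2d\theta\le2\pi\mathcal T,\qquad \int_{-\pi}^\pi\partial_r|P|^2d\theta\le2\pi\mathcal T/n .$$
Wirtinger's inequality between consecutive zeros gives $\int_{-\pi}^0|P|^2\le2\pi\mathcal T/n^2$. It follows that
$$\int_0^\pi\partial_r|P|^2d\theta\lesssim\frac{\mathcal T}n,\qquad \int_{-\pi}^0\Big(n+\frac1{|\sin\theta|}\Big)|P|^2d\theta\lesssim\frac{\mathcal T}n. \tag{2.5}$$
For the first bound, use $\big|\partial_r|P|^2\big|\le2|P||P_\theta|$ on the lower semicircle. For the second, use $|P|^2\lesssim|\sin\theta|\,\mathcal T$ on the two end intervals.

The map $\ell+i\varphi=\log\big(i(1-w)/(1+w)\big)$ takes the disc to the strip $0<\varphi<\pi$ and the upper semicircle to $\varphi=0$. On the boundary, $|\sin\theta|=\operatorname{sech}\ell=|d\theta/d\ell|$. Let $U$ be the bounded harmonic function equal to $0$ on $\varphi=0$ and to $\log(1+n\operatorname{sech}\ell)$ on $\varphi=\pi$. Poisson's formula gives
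$$U_\varphi(\ell,0)=\frac1{4\pi}\int\operatorname{sech}^2\frac{\ell-\ell'}2\,\log(1+n\operatorname{sech}\ell')\,d\ell'\gtrsim\log(1+n\operatorname{sech}\ell).$$
The function $|P|^2e^U$ is subharmonic. It decays exponentially as $\ell\to\pm\infty$, because $P(\pm1)=0$. So $I(\varphi)=\int|P|^2e^Ud\ell$ is convex, and
$$\int U_\varphi|P|^2\big|_{\varphi=0}\,d\ell-\int_0^\pi\partial_r|P|^2d\theta=I'(0)\le I(\pi)/\pi .$$
By (2.5), $\int_0^\pi\omega|P|^2d\theta\lesssim\mathcal T/n$.

Finally, $|b_j|^2\lesssim\int(n|P|^2+n^{-1}|P_\theta|^2)\,d\theta$, with the integral taken over $|\theta-\theta_j|\le\pi/2n$. On that interval $\omega\asymp\omega(\theta_j)\le n$. Multiply by $\omega(\theta_j)$ and sum. ∎

**Lemma 4.** *If $|\gamma|\le1/4$, then $|w^*(T^\gamma HT^{-\gamma}-H)z|\lesssim|\gamma|\,(w^*Hw)^{1/2}(z^*Hz)^{1/2}$.*

*Proof.* By a shift of contour, conjugation by $T^\gamma$ replaces $\operatorname{sech}\pi\sigma$ with $\operatorname{sech}\pi(\sigma-i\gamma)$ in the polarized form of (2.4). The difference is $O(|\gamma|\operatorname{sech}\pi\sigma)$. Apply the Cauchy–Schwarz inequality. ∎

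The scales of the growing mode are
$$N=\sqrt{n\log n},\qquad \theta_*=N/n .$$

**Lemma 5.** *For large $n$, there is a vector $z\ne0$, supported where $\theta_*\le\theta_j\le4\theta_*$, such that $z^*Hz\lesssim N\sum|z_j|^2/\sin\theta_j$.*

*Proof.* Let $m=\lceil\log n\rceil$. Repeated convolution of indicator functions gives a function $\phi$ supported in $[\theta_*,4\theta_*]$, equal to $1$ on $[2\theta_*,3\theta_*]$, and with $|\phi^{(k)}|\le(Cm/\theta_*)^k$ for $k\le m$. For $|\sigma|\le m$, the function $\tan^{i\sigma}(\theta/2)$ is bounded by $e^m$ on discs of radius $\theta_*/2$ centered on that support. Cauchy's estimate and Leibniz's rule therefore bound the $m$-th derivative of $\phi(\theta)\tan^{i\sigma}(\theta/2)$ by $(C_1N)^m$.

Take $b_j=\phi(\theta_j)e^{-i\nu_0\theta_j}$, where $\nu_0$ is the least half-integer above $e\pi C_1N/2$. For $\nu\ge2\nu_0$ we have $|2\sin((\nu-\nu_0)\pi/2n)|\ge2\nu_0/n$. Parseval's identity for $m$-th differences gives
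$$\sum_{\nu\ge2\nu_0}\big|(T^{i\sigma}b)^{\wedge}_\nu\big|^2\le2n\Big(\frac{\pi C_1N}{2\nu_0}\Big)^{2m}\le\frac2n .$$
Hence $\mathcal T(T^{i\sigma}b)\le2\nu_0\sum|b_j|^2+4$ for $|\sigma|\le m$. For $|\sigma|>m$, use $\mathcal T\le2n\sum|b_j|^2$ and the decay of $\operatorname{sech}\pi\sigma$ in (2.4). ∎

## 3 Analysis of the edges

In this section and the next, $c\in C^1$, $c>0$, $c'>0$, and $n$ is large. We scale time so that $c(1)=1$. Define
$$B=\operatorname{diag}\big(1/(c_jq_j)\big),\qquad K=nB+i\mathcal C+i\Delta .$$
If $Kz=\mu Bz$ and $z^*Bz=1$, then $\lambda=i(n-\mu)\arcsin\alpha$ is an eigenvalue of $M$, and
$$\operatorname{Re}\lambda=(\arcsin\alpha)\sum_j\Delta_j|z_j|^2. \tag{3.1}$$
We seek a small $\mu$. The purpose of this section is to bound $K^{-1}$.

Let $\Lambda=2+L$. The symbol $\varepsilon$ stands for any quantity that is $O(\Lambda^Cn^{-\kappa})$ with absolute exponents $C,\kappa>0$. Different occurrences need not be equal. Since there are finitely many occurrences, there is an absolute $\delta\in(0,1/8]$ such that each is bounded by a negative power of $n$ when $L\le n^\delta$. We assume $L\le n^\delta$ throughout both sections.

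### 3.1 The interior equations

The block of $K$ on the indices $1,\dots,n-1$ is $K'=H+V+Z$, where $V$ and $Z$ are diagonal with
$$V_j=nB_j(1-c_j)\ge0,\qquad Z_j=\frac n{q_j}-\frac n{\sin\theta_j}+i\Delta_j .$$
We have
$$|Z_j|\le\frac\Lambda{\sin^2\theta_j},\qquad |\operatorname{Re}Z_j|\le\frac{L^2}{2n\sin^3\theta_j}. \tag{3.2}$$
Let $\|z\|^2=z^*(H+V)z$, and let $\|\cdot\|_*$ be the dual norm. Split $Z=Z_++Z_m+Z_-$, where $Z_+$ retains the indices $j\le n^{1/4}$, $Z_-$ retains the indices $n-j\le n^{1/4}$, and $Z_m$ retains the rest. By Lemma 3 and (3.2),
$$\|Z_mz\|_*\lesssim\|z\|/\log n. \tag{3.3}$$
Put $A=H+V+Z_m$. By Lemma 4, there is an absolute $\gamma\in(0,1/8]$ with $\operatorname{Re}z^*T^{k\gamma}AT^{-k\gamma}z\ge\frac12\|z\|^2$ for $k=0,\pm1$. Hence
$$\|T^{k\gamma}A^{-1}e\|\le2\|T^{k\gamma}e\|_*,\qquad k=0,\pm1. \tag{3.4}$$
This way of obtaining decay is due to Combes and Thomas [2].

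**Lemma 6.** *We have $\|K'^{-1}e\|\lesssim\Lambda^2\|e\|_*$. If $e_j=-i/s_j$ and $\zeta=K'^{-1}e$, then*
$$\|\zeta\|\lesssim\Lambda^2n,\qquad \sum_{j>n^{1/3}}\Big(\frac1{\sin^2\theta_j}+V_j\Big)|\zeta_j|^2\le\varepsilon n^2. \tag{3.5}$$
*The constants are absolute. The same bounds hold for any diagonal $V\ge0$, and with $\bar Z$ in place of $Z$.*

*Proof.* Let $K_+=H+V+Z1_{\theta\le\pi/2}$ and $K_-=H+V+Z1_{\theta\ge\pi/2}$. On each half of the grid, $\Delta$ has one sign. So $|\operatorname{Im}z^*K_\pm z|\gtrsim\sum|z_j|^2/\sin^2\theta_j$, with the sum taken over the indices of $Z_\pm$. The real part of $z^*K_\pm z$ is at least $\frac12\|z\|^2$ minus $\Lambda$ times that sum. Therefore $\|z\|\lesssim\Lambda\|K_\pm z\|_*$.

If $K'z=e$, then $z=A^{-1}e+z_++z_-$, where $z_\pm=-A^{-1}Z_\pm z$. By (3.4),
$$\|T^{\pm\gamma}z_\pm\|\lesssim\Lambda n^{-3\gamma/4}\|z\|. \tag{3.6}$$
Direct substitution gives
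$$K_+z_+=-Z_+A^{-1}e-Z_+z_--Z_m1_{\theta>\pi/2}\,z_+ .$$
The last two terms have dual norm at most $\varepsilon\|z\|$, by (3.6) and Lemma 3. The same argument applies to $z_-$, so
$$\|z_\pm\|\lesssim\Lambda\|Z_\pm A^{-1}e\|_*+\varepsilon\|z\|. \tag{3.7}$$
This proves the first assertion.

For $e_j=-i/s_j$, Lemma 3 and the relations $\sin\theta_j/s_j=1/T_j\le n/j$ give
$$\|e\|_*+\|(nT)^\gamma e\|_*\lesssim n. \tag{3.8}$$
Thus $\|\zeta\|\lesssim\Lambda^2n$ and $\|T^\gamma A^{-1}e\|\lesssim n^{1-\gamma}$. Now (3.7) gives $\|z_-\|\le\varepsilon n$, and (3.6) gives $\|T^\gamma(A^{-1}e+z_+)\|\lesssim\Lambda^3n^{1-3\gamma/4}$. Since $T_j\ge n^{-2/3}$ for $j>n^{1/3}$, the second part of (3.5) follows. ∎

### 3.2 The outflow equation

Extend $\zeta$ by $\zeta_0=1$. Then $(K\zeta)_j=0$ for $j\ge1$, and $\Sigma=(K\zeta)_0$ is the Schur complement of $K'$. Define $\tilde\zeta$ in the same way from $K^*$. Let $\Sigma_0$ be the value of $\Sigma$ when $V=0$, which is the case $c\equiv1$.

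**Lemma 7.** $|\Sigma-\Sigma_0|\le\varepsilon n^2$.

*Proof.* Replace $V$ by $\varrho V$, with $0\le\varrho\le1$. Then $d\Sigma/d\varrho=\tilde\zeta^*V\zeta$. By (2.1), $V_j\lesssim n\theta_j/\sin\theta_j$. So $V_j\lesssim n^{-1/3}/\sin^2\theta_j$ for $j\le n^{1/3}$, and $(\varrho+1/n)V_j\lesssim\varrho V_j+1/\sin^2\theta_j$ for all $j$. By (3.5), $|d\Sigma/d\varrho|\le\varepsilon n^2/(\varrho+1/n)$. Integrate in $\varrho$. ∎

In the next three lemmas $V=0$, and the constants do not depend on $c$. Write
$$a_j=\frac{\zeta_j}{\sin\theta_j}\ \ (j\ge1),\qquad F(\tau)=\sum_{j\ge0}\frac{\zeta_j}{s_j+\tau},\qquad \chi=\frac s{s+\tau}\quad(\tau>0).$$
Since $\chi_0=0$, we have $\chi K\zeta=0$. The imaginary part of $\zeta^*\chi K\zeta$, evaluated by (2.3), gives
$$\tau|F(\tau)|^2=\frac1\tau+\sum_{j\ge1}\Big(\frac\tau{(s_j+\tau)^2}-2\chi_j\Delta_j\Big)|\zeta_j|^2. \tag{3.9}$$

**Lemma 8.** *If $L$ is sufficiently large and $\tau\asymp L^{14}/n^2$, then $\tau(|F|+|\tau F'|)\gtrsim1$.*

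*Proof.* Let $Y=\sum\chi_j^2|a_j|^2$. Since $2\Delta_j\le1/(2s_j)$, the bracket in (3.9) is at least $-\chi_j^2/(2s_j)\ge-\chi_j^2/\sin^2\theta_j$. So $\tau^2|F|^2\ge1-\tau Y$.

To bound $Y$, observe that
$$(K\chi\zeta)_j=-i([\chi,\mathcal C]\zeta)_j=-\frac{i\tau F}{s_j+\tau}+\frac{i\tau\zeta_j}{(s_j+\tau)^2}.$$
It follows that $\operatorname{Re}(\chi\zeta)^*K\chi\zeta\le\tau|F||F+\tau F'|$. By Lemma 3 and (3.2), $\frac12H$ absorbs $\operatorname{Re}Z$ on the indices with $\min(j,n-j)>C_0L^2$, for an absolute $C_0$. For $j\le C_0L^2$ we have $\chi_j\lesssim L^4/(n^2\tau)$. The indices with $n-j\le C_0L^2$ are covered by the second part of (3.5). Since $\sum|a_j|^2\lesssim L^4n^2$,
$$\tau Y\lesssim\tau^2|F||F+\tau F'|+\frac{L^{13}}{n^2\tau}+\varepsilon .$$
The last two terms are $O(1/L)+\varepsilon$, and the lemma follows. ∎

**Lemma 9.** *There is an absolute $L_0$ such that $|\Sigma_0|\gtrsim n^2L^{-11}$ for $L_0\le L\le n^\delta$.*

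*Proof.* We first express $|\Sigma_0|^2$ by a contour integral. Let $p$ be the polynomial (2.2) with $z=\zeta$, and introduce $y$ by $\cos y=\alpha\xi$. Then $ds/dy=q$, and $p$ is a cosine polynomial of degree at most $n$ in $y$. The equations for $\zeta$ say that $r=p_y-inp$ vanishes at $y_1,\dots,y_{n-1}$, and that $|r(y_0)|=2L|\Sigma_0|/n$.

Consider $r(y)\overline{r(\bar y)}/\sin^2n\theta$ in the strip $0\le\operatorname{Re}y\le\pi$. As trigonometric polynomials in $y$, the numerator has degree at most $2n-1$ and the denominator has degree $2n$. So the quotient decays exponentially. Its only possible poles are $y_0$ and $y_n$, with residues $|r(y_0)|^2/(2nL)$ and $-|r(y_n)|^2/(2nL)$.

On the sides $y=i\eta$ and $y=\pi+i\eta$, define $\sigma\ge\sigma_0$ by $\cosh\eta=\alpha\cosh\sigma$. On each side $p$ is even in $\eta$, so the integral of the quotient with respect to $\eta$ is
$$\int_{\mathbb R}\frac{|p_\eta|^2-n^2|p|^2}{\sinh^2n\sigma}\,d\eta. \tag{3.10}$$
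Put $S=\tanh(\sigma/2)=e^\ell$. By (2.2), the values of $p/\sinh n\sigma$ on the two sides are, up to sign,
$$\Psi=\frac1n\Big(\frac1S+\sum_{j\ge1}a_j\operatorname{sech}(\ell-\ell_j)\Big),\qquad \Phi=\frac1n\Big(S+\sum_{j\ge1}a_j\operatorname{sech}(\ell+\ell_j)\Big).$$
Substitute these in (3.10) and integrate the cross terms by parts. The boundary terms for the two sides are equal, because $\Psi=\Phi$ at $S=1$. The residue theorem becomes
$$\frac\pi{nL}\big(|r(y_0)|^2-|r(y_n)|^2\big)=\int_{\mathbb R}\big(Q|\Psi|^2-|\Psi_\eta|^2-Q|\Phi|^2+|\Phi_\eta|^2\big)\,d\eta, \tag{3.11}$$
where $Q=n^2+b_\eta-b^2$ and $b=\partial_\eta\log\sinh n\sigma$. From $\sigma_\eta^2=1-L^2/(n\sinh\sigma)^2$, we find
$$Q=\frac{L^2}{\sinh^2\sigma}\Big(1+\frac{\coth\sigma\coth n\sigma}n\Big)-\frac{2n^2\sigma_\eta^2}{\sinh^2n\sigma}.$$
Since $\sinh n\sigma\ge n\sinh\sigma\ge L$, we have $L^2/2\le Q\sinh^2\sigma\le2L^2$ for $L\ge4$.

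Next we estimate the terms of (3.11). For each $R>0$, at most $nR$ indices satisfy $T_j\le R$. A dyadic sum, together with the symmetry of the grid, gives $\sum_j\operatorname{sech}^{3/2}(\ell\pm\ell_j)\lesssim nS$. By the Cauchy–Schwarz inequality, for each fixed $k\ge0$,
$$\frac{|\partial_\ell^k\Psi|^2}{nS}\lesssim\frac1{(nS)^3}+\frac1{n^2}\sum_j|a_j|^2\operatorname{sech}^{1/2}(\ell-\ell_j). \tag{3.12}$$
Split the sum at $j=n^{1/3}$ and use (3.5). This shows that the right side is at most $\varepsilon$ for $\frac12\le S\le1$. The same calculation gives $|\Phi|^2\le\varepsilon nS$ for all $S\le1$. Since $S\le\sinh\sigma$ and $\int d\eta/\sinh\sigma\lesssim\log n$, we obtain $\int Q|\Phi|^2d\eta\le\varepsilon n$.

Let $h(\ell)=\Psi/\sqrt{nS}$, and let $|\cdot|_2$ be the $L^2(d\ell)$ norm on the interval $\tanh(\sigma_0/2)\le S\le\frac12$. We have $|\sigma_\eta|\le1$ and $d\ell/d\sigma=1/\sinh\sigma=(1-S^2)/2S$. So (3.11) yields
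$$\frac{4\pi L|\Sigma_0|^2}{n^4}\ge\frac38L^2|h|_2^2-|h'+h/2|_2^2-\varepsilon. \tag{3.13}$$

It remains to show that $h$ is not too small and does not oscillate too fast. With $\tau=\cosh\sigma-1$, we have $\Psi=n^{-1}F(\tau)\sinh\sigma$. On the interval $L^7\le nS\le eL^7$, Lemma 8 gives $|\Psi|+|\Psi_\ell|\gtrsim1/(nS)$. Hence
$$|h|_2+|h'|_2\gtrsim L^{-21/2}. \tag{3.14}$$
By (3.12), $|h^{(k)}|_2\lesssim L^2$ for each fixed $k$. On an interval of length at least one, the interpolation inequality
$$|h'|_2\le C_k\big(R|h|_2+R^{1-k}|h^{(k)}|_2\big)$$
holds for all $R\ge1$. Take $R=\sqrt L$ and $k=28$. The last term is $O(L^{-23/2})$ and can be absorbed by (3.14). For large $L$, we conclude that $|h'|_2\lesssim\sqrt L\,|h|_2$ and $|h|_2\gtrsim L^{-11}$. The right side of (3.13) is therefore at least a multiple of $L^{-20}$. ∎

**Lemma 10.** *There is a finite set $\mathcal E\subset(0,L_0]$ with the following property. For each $d>0$ and all large $n$, we have $|\Sigma_0|\gtrsim n^2$ whenever $0<L\le L_0$ and $\operatorname{dist}(L,\mathcal E)\ge d$. The constant depends on $d$.*

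*Proof.* In a fixed complex neighborhood of $[0,L_0]$, the entries $Z_j$ are analytic in $L$ and satisfy $|\partial_LZ_j|\lesssim1/\sin^2\theta_j$. By Lemmas 3 and 6 and a Neumann series, $K'^{-1}$ is uniformly bounded in a smaller fixed neighborhood. By (3.8), the functions $L\Sigma_0/n^2$ are analytic and uniformly bounded there. They equal $1$ at $L=0$, since $nB_0=n^2/L$.

We will show that these functions converge for real $L$. By Vitali's theorem, they then converge uniformly on $[0,L_0]$ to an analytic function that is not identically zero. Its zeros in $[0,L_0]$ form the set $\mathcal E$.

By (3.5), $\sum_{j\ge1}|\zeta_j|^2/j^2$ is bounded. So the sums defining $n^{-2}(K\zeta)_j$, for fixed $j$, have uniformly small tails. It is therefore enough to show that $\zeta$ has only one coordinatewise limit point.

Write $t_j=\lim n^2s_j=\pi^2j^2/2$, and put $F_z(\tau)=\sum z_j/(t_j+\tau)$ for a sequence $z$. Every limit point satisfies
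$$\frac{\zeta_j}{\sqrt{2t_j+L^2}}+i\sum_{k\ne j}\frac{\zeta_k}{t_j-t_k}+\frac{i\zeta_j}{4t_j}=0,\qquad j\ge1. \tag{3.15}$$
In (3.9), the terms $-2\chi_j\Delta_j|\zeta_j|^2$ sum to at most $\varepsilon n^2$, by (3.5). Replace $\tau$ by $\tau/n^2$ there and pass to the limit to get
$$\tau|F_\zeta(\tau)|^2\le\frac1\tau+\sum_{j\ge1}\frac{\tau|\zeta_j|^2}{(t_j+\tau)^2}.$$
The right side tends to zero as $\tau\to\infty$, by dominated convergence.

The difference $z$ of two limit points satisfies (3.15), $z_0=0$, and $\tau|F_z(\tau)|^2\to0$. Multiply (3.15) for $z$ by $\bar z_j\tau/(t_j+\tau)$, sum, and take imaginary parts. The double sum converges absolutely because $(z_j/j)$ is square summable. By (2.3),
$$\tau|F_z(\tau)|^2\ge\sum_{j\ge1}\frac{\tau|z_j|^2}{2t_j(t_j+\tau)} .$$
Letting $\tau\to\infty$ gives $z=0$. ∎

We now restore $V$ and the index $0$. Let $G=n^2\oplus(H+V)$ and $\|z\|^2=z^*Gz$ on $\mathbb C^n$.

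**Theorem 11.** *Fix $d>0$. If $n$ is large, $L\le n^\delta$, and $\operatorname{dist}(L,\mathcal E\cup\{0\})\ge d$, then $K$ is invertible and $\|K^{-1}e\|\lesssim\Lambda^{15}\|e\|_*$.*

*Proof.* Lemmas 7, 9 and 10 give $|\Sigma|\gtrsim n^2\Lambda^{-11}$. Apply Lemma 6 to the formula $K^{-1}=(0\oplus K'^{-1})+\zeta\tilde\zeta^*/\Sigma$. ∎

## 4 The growing mode

In this section we keep the hypotheses of Theorem 11. Lemma 3 keeps low-lying modes of $G$ away from the edge, and $V$ keeps them away from the middle of the interval. They are confined to $\theta\asymp\theta_*$, where $\Delta$ is positive. The difficulty is to pass from the Hermitian matrix $G$ to a true eigenvalue of the non-normal problem.

Extend $A$ to $n^2\oplus A$ and put $E=K-A$. Let $W$ be diagonal, with $W_j=(T_j/\theta_*)^\gamma$ for $j\ge1$ and $W_0=W_1$. Then (3.4) holds with $W^k$ in place of $T^{k\gamma}$.

**Lemma 12.** *For $k=0,\pm1$, we have $z^*W^{2k}Bz\lesssim\|z\|^2/N$. Also $\|Ez\|_*\le\varepsilon(\|Wz\|+\|W^{-1}z\|)$.*

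*Proof.* Suppose $0<\theta_j\le\theta_*$. The weight in Lemma 3, divided by $B_j$, is at least a multiple of
$$n\log(1+j)/j\gtrsim N(N/j)^{1/2}\gtrsim NW_j^{2k}.$$
If $\theta_j\ge\theta_*$, then (2.1) gives $V_j/B_j\gtrsim N\theta_j/\theta_*\gtrsim NW_j^{2k}$. For $\theta_j>\pi/2$, the last step uses $W_j^2\le n^{3/8}$. At $j=0$, we have $W_0^{2k}B_0\lesssim N^{1/4}n\le n^2/N$. This proves the first assertion.

The matrix $E$ consists of $Z_+$, $Z_-$, the entry $E_{00}=O(n^2)$, and the entries $\pm i/s_j$ of row and column $0$. On the indices of $Z_+$ we have $W\lesssim(n^{1/4}/N)^\gamma$. On those of $Z_-$ we have $W^{-1}\le\theta_*^\gamma$. By (3.8), row and column $0$ contribute $O(N^{-\gamma}\|W^{-1}z\|)$. The second assertion follows from (3.2) and Lemma 3. ∎

**Lemma 13.** *The problem $Kz=\mu Bz$ has an eigenvalue with $|\mu|\lesssim N$.*

*Proof.* For $X=G,A,K$, let $R_X=B^{1/2}X^{-1}B^{1/2}$. Write $\|\cdot\|_m$ for the Schatten $m$-norm. The matrix $R_G$ is positive definite. Lemma 12 gives $\|R_G\|_\infty\lesssim1/N$. On the support of the vector in Lemma 5, $B_j\asymp1/\sin\theta_j$ and $V_j\lesssim NB_j$. So $\|R_G\|_\infty\asymp1/N$.

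By (3.4) and Lemma 12, every Euclidean unit vector $w$ satisfies
$$\|W^kA^{-1}B^{1/2}w\|\lesssim N^{-1/2},\qquad k=0,\pm1. \tag{4.1}$$
Since $K^{-1}=A^{-1}-K^{-1}EA^{-1}$, Theorem 11 and Lemma 12 give $\|R_K-R_A\|_\infty\le\varepsilon/N$.

Write $R_A-R_G=J^*(G^{1/2}A^{-1}G^{1/2}-I)J$, where $J=G^{-1/2}B^{1/2}$. By (3.3) and Hölder's inequality,
$$\|R_A-R_G\|_m\le\frac{C_1}{\log n}\|J\|_{2m}^2=\frac{C_1}{\log n}\|R_G\|_m,$$
with $C_1$ independent of $m$.

Choose $m=\lfloor\log n/(6C_1)\rfloor$, so that $n^{1/m}$ is bounded. For large $n$, the two estimates give $\|R_K-R_G\|_m\le\|R_G\|_m/(3m)$. Expand the $m$-th power of $R_G+(R_K-R_G)$ and apply Hölder's inequality to each term:
$$|\operatorname{tr}R_K^m|\ge\Big(2-\big(1+\tfrac1{3m}\big)^m\Big)\operatorname{tr}R_G^m\ge\tfrac12\|R_G\|_\infty^m .$$
Hence $R_K$ has an eigenvalue of modulus at least $(2n)^{-1/m}\|R_G\|_\infty\gtrsim1/N$. Its reciprocal is the required $\mu$. ∎

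**Theorem 14.** *There are an absolute $\delta>0$ and a finite, possibly empty, set $\mathcal E\subset(0,\infty)$ with the following property. Let $c\in C^1[-1,1]$ satisfy $c>0$ and $c'>0$, and let $d>0$. There are $a>0$ and $n_0$, depending only on $c$ and $d$, such that $M$ has an eigenvalue with*
$$\operatorname{Re}\lambda\ge a\sqrt{n/\log n}$$
*whenever $n\ge n_0$, $L\le n^\delta$, and $\operatorname{dist}(L,\mathcal E\cup\{0\})\ge d$.*

*Proof.* Take $\mu$ from Lemma 13, and normalize its eigenvector by $z^*Bz=1$. Then $z=z'-K^{-1}Ez'$, where $z'=\mu A^{-1}Bz$. By (4.1), Lemma 12 and Theorem 11,
$$\|W^kz'\|\lesssim\sqrt N\quad(k=0,\pm1),\qquad \|z-z'\|\le\varepsilon\sqrt N .$$
The negative terms in (3.1) occur at $j=0$, where $W\lesssim N^{-\gamma}$, and at $\theta_j>\pi/2$, where $W^{-1}\le\theta_*^\gamma$. By Lemma 3, their total magnitude is at most $\varepsilon N$.

Since $\|z\|^2\lesssim N$ and $V_j\gtrsim n\theta_jB_j$ for $\theta_j\ge\theta_*$, we have
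$$\sum_j\theta_jB_j|z_j|^2\lesssim\theta_*,\qquad B_0|z_0|^2\lesssim N/n .$$
So for a suitable constant $C$, the indices with $0<\theta_j\le C\theta_*$ carry at least half of $z^*Bz$. On those indices $\Delta_j\gtrsim B_j/\theta_*$. The positive terms in (3.1) therefore sum to at least a multiple of $1/\theta_*=N/\log n=\sqrt{n/\log n}$, which dominates $\varepsilon N$. Finally, $\arcsin\alpha\to\pi/2$. ∎

## 5 Choice of the mapping parameter

Theorem 14 applies to (1.1) with $\beta=0$ unless $\log(1/u)\in\mathcal E$. With $\beta<0$, it applies for every $u$. The excluded values of $L$ do not give a stable method either.

**Theorem 15.** *Let $c\in C^1[-1,1]$ satisfy $c>0$ and $c'>0$. There is an $a>0$ such that, for large $n$ and every $\alpha\in(0,1)$ with $L\le n^\delta$, the matrix $M$ has an eigenvalue with $\operatorname{Re}\lambda\ge a\log n$. In particular, $e^{tM}$ is at least $n^{at}$ in every operator norm, for $t\ge0$.*

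*If a sequence $\alpha_n$ satisfies the hypotheses of Theorem 14 with a fixed $d$, then for each $t>0$ there are $C^\infty$ initial data, vanishing to all orders at $x=-1$, for which $\max_j|v_j(t)|$ is unbounded as $n\to\infty$.*

*Proof.* For the first assertion, use Lemma 2 if $L\le L_0+1$, and Theorem 14 with $d=1$ otherwise.

If the second assertion were false, the uniform boundedness principle would give $\max_j|v_j(t)|\le C\|f(\cdot,0)\|_{C^k}$ for some $k$ and all $n$. The grid spacing is at least a multiple of $n^{-2}$. So an eigenvector of maximum norm one is the restriction of an admissible function with $C^k$ norm $O(n^{2k})$. This contradicts Theorem 14. ∎

The corner entry of $D_\alpha$ is at least $n^2\sqrt{1-\alpha^2}/3$. Thus every choice of $\alpha$ that makes the norm of $D_\alpha$ of size $o(n^{1+\delta})$ falls under the first part of Theorem 15.

The grid and the balancing equation can be retained if the interpolant is changed. With $\cos y=\alpha\xi$, let
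$$\mathcal S=\operatorname{span}\{e^{iky}:k=1-n,\,3-n,\dots,n-1\}.$$
Interpolate $v_1,\dots,v_n$ from $\mathcal S$, where $v_n$ is the inflow value, and collocate at $x_1,\dots,x_{n-1}$. Call the resulting matrix $M^\sharp$. Spaces of this kind are familiar from Fourier extension [8] and subperiodic interpolation [1]. Omission of the outflow equation is in the spirit of [5, 6].

The discrete cosine transform still applies. The space $\mathcal S$ consists of the functions $p_1(\xi)+p_2(\xi)\sin y$, where $p_1$ has the parity of $n-1$ and degree at most $n-1$, and $p_2$ has the parity of $n$ and degree at most $n-2$. One splits the data by parity, divides the second part by $\sin y_j$, and chooses the missing value $v_0$ to remove the coefficient of degree $n$.

**Theorem 16.** *Let $n\ge2$, $0<\alpha<1$, and let $c$ be positive and continuous. In the discrete $L^2$ norm with weights $g'(\xi_j)\sin\theta_j$,*
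$$\|e^{tM^\sharp}\|\le(2+L)\sqrt{\max c/\min c},\qquad t\ge0 .$$
*The spectral radius of $M^\sharp$ is at most $Cn(2+L)\max c$, with $C$ absolute.*

*Proof.* Let $\rho=1-\tan y_0\cot y$, which increases from $0$ to $2$ on $[y_0,y_n]$. Then $\mathcal S$ is $\sin^{n-1}y$ times the polynomials in $\rho$ of degree less than $n$. We have
$$\rho(2-\rho)=\frac{\sin^2\theta}{\sin^2y},\qquad \rho_y=\frac{\tan y_0}{\sin^2y},\qquad \theta_\rho=\frac{\sin^3y}{\sin y_0\sin\theta}.$$
When $v_n=0$, the interpolant is $\Omega\sum_{k=1}^{n-1}w_k/(\rho-\rho_k)$, where $\Omega=(2-\rho)\sin n\theta/\sin\theta$ and $w_k=v_k/\Omega_\rho(\rho_k)$. At an interior node,
$$\frac{\Omega_{\rho\rho}}{2\Omega_\rho}=\frac d{d\rho}\log\frac{(2-\rho)\sqrt{\theta_\rho}}{\sin\theta}=-\frac3{4\rho}-\frac1{4(2-\rho)} .$$
The scheme is therefore
$$\dot w_j=(\arcsin\alpha)\,c_j\rho_y(y_j)\Big(\sum_{k\ne j}\frac{w_k}{\rho_j-\rho_k}-\frac{3w_j}{4\rho_j}-\frac{w_j}{4(2-\rho_j)}\Big). \tag{5.1}$$
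Apply (2.3) at the nodes $\rho_j$ with $\psi=1/\rho$. The double sum is $-|\sum w_j/\rho_j|^2$, and the diagonal terms total at most $-\frac12\sum|w_j|^2/\rho_j^2$. Hence $\sum|w_j|^2/(c_j\rho_j\rho_y(y_j))$ does not increase. This quantity is a constant multiple of $\sum\rho_j|v_j|^2/c_j$.

The weights in the theorem are proportional to $\sqrt{\rho_j(2-\rho_j)}$. The ratio $\sqrt{\rho_j/(2-\rho_j)}$ and its reciprocal are at most $2\sin y_1/\sin\theta_1\le2+L$. This proves the first bound.

For the second, use the variables $w_j/\sqrt{\rho_y(y_j)}$ in (5.1) and set aside the factor $(\arcsin\alpha)c_j$. The off-diagonal entries become $\csc(y_j-y_k)$. The diagonal entries are at most $1/\sin(y_1-y_0)$ in modulus. By Montgomery and Vaughan [11], the cosecant matrix of points separated by at least $h$ modulo $\pi$ has norm at most $\pi/h$. We may take $h=y_1-y_0\ge s_1/q_1\gtrsim1/(n(2+L))$. ∎

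The modification retains the discretization error that enters (1.1), apart from a power of $n$. Suppose $2\le L=o(n)$, and let $f$ be analytic and bounded in a fixed neighborhood of $[-1,1]$. Split $f\circ g$ by parity and divide the part with the parity of $n$ by $\sin y$. Both parts are then analytic and $O(n)$ in the ellipse $|\operatorname{Im}\theta|\le\sigma_0-1/n$. Truncation of their Chebyshev series gives an element of $\mathcal S$ that approximates $f$ and $f'$ to within $O(n^Ce^{-n\sigma_0})$, by the usual coefficient bound (see [7] for its use with mapped grids).

With $\beta=0$ in (1.1), Theorem 16 gives a stability bound independent of $n$ and a spectral radius of order at most $n$.
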